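# Near-Optimal Learning of Structured Unitaries via Linear Dimension and Convex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the cost of learning a unitary from a known $s$-dimensional space of operators depends on the algebraic structure of that space. Bounds nearly linear in $s$ were known for matrix algebras, such as the span of a Pauli subgroup. We show that no such structure is needed. For every $s$-dimensional space, $O(s\log s/\varepsilon)$ queries to $U$ and $U^\dagger$ suffice to learn $U$ to diamond distance $\varepsilon$. Without the inverse, $\widetilde O(s/\varepsilon+s^2)$ queries suffice. Neither bound depends on the number of qubits. For block-encoded operators and Hamiltonians, we prove a lower bound of $\Omega(s/\varepsilon)$ in every space. The algorithms choose their input states using the $MM^*$ estimates of convex geometry.

We also determine the price of an unknown Pauli support. An $n$-qubit unitary that is exactly or nearly $s$-Pauli-sparse can be learned with $\widetilde O(s\sqrt n/\varepsilon)$ queries to $U$ and $U^\dagger$. For nearly sparse unitaries with $s\ge n$, the factor $\sqrt n$ is necessary up to logarithms in $s$.

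## 1 Introduction

How many uses of an unknown unitary are needed to describe it, if it is a linear combination of $s$ known operators? When these operators span all $N\times N$ matrices, Haah, Kothari, O'Donnell, and Tang [HKOT23] showed that the answer is $\Theta(s/\varepsilon)$ for diamond error $\varepsilon$. Grewal and Liang [GL25] obtained $\widetilde O(s/\varepsilon)$ when the Pauli support of $U$ lies in a subgroup of size $s$.

The known bounds are much weaker for an arbitrary set of $s$ Pauli operators. There the algorithm of [GL25] makes $O(s^2/\varepsilon^2)$ queries. Its authors observe that inverse queries give $\widetilde O(s^{3/2}/\varepsilon)$ through [vACGN23], and they suggest that $O(s^2/\varepsilon)$ forward queries should suffice once the support is given. Honjani and Heidari [HH26] learn nearly sparse unitaries with $\widetilde O(s^6/\varepsilon^4)$ forward queries. Abbas et al. [ACE+25] learn sparse Hamiltonians in operator norm with evolution time $\widetilde O(s^2/\varepsilon)$.

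A subgroup has two advantages over an arbitrary set. Its span is closed under multiplication, which the proofs above use to block-diagonalize $U$ and to take powers. It also has few generators, so it is easy to find. This suggests a question that, to our knowledge, has not been asked:

> Does closure under multiplication make a space of unitaries easier to learn, or does linear dimension alone give the same bound?

We show that dimension alone gives the bound, even for spaces unrelated to the Pauli basis. The second advantage is real, and for nearly sparse unitaries it is worth a factor of about $\sqrt n$.

### 1.1 The Dimension Bound

**Theorem 1.1** (Informal version of Theorem 4.2). *Let $E$ be any known $s$-dimensional space of matrices. A unitary $U\in E$ can be learned to diamond distance $\varepsilon$ with $O(s\log s/\varepsilon)$ queries to $U$ and $U^\dagger$.*

No controlled queries are needed. By [HKOT23], the bound is optimal up to the factor $\log s$. At high precision the inverse can also be removed.

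**Theorem 1.2** (Informal version of Theorem 4.3). *The same task can be solved with $O(s\log^3 s/\varepsilon)+\widetilde O(s^2)$ queries to $U$ alone.*

This is optimal up to logarithms when $\varepsilon\le 1/s$. In that range it improves the bound suggested in [GL25] by a factor of nearly $s$.

Following [HH26], call a unitary *$(s,\zeta)$-sparse* if its Pauli coefficients outside some set of size $s$ have $\ell_1$-norm at most $\zeta$. The set is not given to the learner.

**Theorem 1.3** (Combination of Theorems 5.1 and 7.3). *An $(s,\varepsilon)$-sparse unitary on $n$ qubits can be learned to diamond distance $O(\varepsilon)$ with $O(s\sqrt n\log^2 s/\varepsilon)$ queries to $U$ and $U^\dagger$. For $n\le s\le 2^{n/10}$ and $2^{-n}\le\varepsilon\le c/s$, the task requires $\Omega(s\sqrt{n/\log s}/\varepsilon)$ queries.*

The upper bound includes exactly sparse unitaries. For them it is within $\sqrt n\log^2 s$ of the $\Omega(s/\varepsilon)$ lower bound in [GL25].

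All three theorems concern query complexity. We do not bound the running time in Theorems 1.1 and 1.2.

### 1.2 Applications

**Hamiltonians and block encodings.** Fix any real $d$-dimensional space of Hamiltonians. Learning one of them in operator norm, from controlled forward and backward evolution, takes $\widetilde\Theta(d/\varepsilon)$ queries (Corollary 6.1). The lower bound holds for each space separately. Thus locality and commutation relations affect the answer only through logarithms. The same holds for block-encoded operators (Theorems 4.1 and 7.1).

**Circuits with sparse Heisenberg evolution.** The framework of [GL25] learns $U$ when $U^\dagger PU$ is $s$-sparse for each $P$ in a known generating set. Its stated query bound is at least of order $n^3s^2/\varepsilon^2$. We obtain $\widetilde O(n^{5/2}s/\varepsilon)$ (Corollary 6.2), although our reconstruction step is not time efficient. For a matchgate circuit composed with a Clifford circuit, this gives $\widetilde O(n^{7/2}/\varepsilon)$ queries in place of $O(n^7/\varepsilon^2)$.

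### 1.3 Technical Overview

**A known space.** Write $U=\sum_j c_je_j$ in a real basis of $E$. We prepare a Gaussian superposition over vectors $g$, apply a phase proportional to $g\cdot c$, and take a Fourier transform. The outcome is $c$ plus Gaussian noise. This is Jordan's gradient estimation [Jor05, GAW19], which was applied to expectation values and tomography in [HWM+22, CHJ22, vACGN23].

Two quantities control the cost. The phase requires queries in proportion to the dual norm of $\sum_jg_je_j^*$. The error is proportional to the operator norm of $\sum_j g_je_j$. The $MM^*$ estimate supplies a basis in which the product of their expectations is $O(s\log s)$. Banaszczyk [Ban96] combined this estimate with Gaussian Fourier analysis in the geometry of numbers.

**Removing the inverse.** Once we know $V\approx U$, forward queries produce phases of the form $\operatorname{Im}\operatorname{tr}(\rho V^\dagger U)$, where $\rho$ is a state. The available functionals now form a convex body that need not be symmetric, so we use the recent nonsymmetric $MM^*$ estimate of Bizeul and Klartag [BK25].

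The resulting estimator is biased. A small Euclidean bias could be large in operator norm. However, the wavefunction differs from a Gaussian only along two directions, given by the Hermitian and anti-Hermitian parts of $V^\dagger U$. This makes the bias quadratically small in operator norm.

**An unknown support.** We approximate $U$ without finding its whole support. After finding the heavy terms, we discard a random half of the remaining Pauli labels and double the weights of the others. The next round has half as many terms to find, each at twice the cost. Repeated random halving is a classical sparsification method [Tal90].

Our lower bound reverses this argument. A random half of the terms predicts each query well, so one query reveals little about the other half.

### 1.4 Open Problems

**Exact sparsity.** The hard instances in Theorem 1.3 are only nearly sparse. We do not know whether exactly sparse unitaries with unknown support can be learned with $\widetilde O(s/\varepsilon)$ queries.

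**Low precision.** Can the additive term in Theorem 1.2 be removed?

**Running time.** For which spaces can the input states of Theorem 1.1 be prepared efficiently?

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $|\cdot|$ for the Euclidean or $L^2$ norm. Matrices are $N\times N$ with $N\ge2$. Throughout, $s\ge2$ and $0<\varepsilon\le 1$. The letters $c,C$ denote positive absolute constants. A random vector $g$ is standard Gaussian, with density $\gamma$.

Let $\operatorname{dist}(U,V)=\min_\theta\|e^{i\theta}U-V\|$. For unitaries, this is within a factor of two of the diamond distance [HKOT23, Proposition 1.6]. To *learn $U$ to error $\varepsilon$* means to output a unitary $V$ with $\operatorname{dist}(U,V)\le\varepsilon$ with probability at least $2/3$.

A *block encoding* of $A$ is a unitary whose top-left block is $A$. A *use* of a block encoding may be inverted or controlled. In contrast, our algorithms make uncontrolled queries to $U$ unless stated otherwise.

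**Fact 2.1** (Standard tools).

1. If a procedure has error at most $\xi$ in a pseudometric with probability $2/3$, then from $O(\log(1/\delta))$ runs one can select an output with error at most $3\xi$ with probability $1-\delta$.
2. If $U$ is unitary and $\|A-\lambda U\|\le\xi$, a unitary polar factor $V$ of $A$ satisfies $\operatorname{dist}(U,V)\le2\xi/|\lambda|$. Indeed, $V$ is a closest unitary to $A/|\lambda|$.
3. A pure state in a known $m$-dimensional space can be estimated, up to phase, to Euclidean error $\xi$ with probability $0.999$ from $O(m/\xi^2)$ copies [Hay98].
4. A block encoding of a Hermitian $H$ gives $e^{itH}$ to error $\xi$ in $O(t+\log(1/\xi))$ uses [LC19, GSLW19].
5. If $\|H\|\le1/2$, then $O(\log(1/\xi))$ controlled queries to $e^{\pm iH}$ give a block encoding of a matrix within $\xi$ of $H/2$ [GSLW19].
6. Let $\psi$ be a state, $\Pi$ a known projector, and $\mu>0$. With $O(1+1/\mu)$ calls to a preparation of $\psi$ and its inverse, one can prepare a state in the span of $\Pi\psi$ and $(I-\Pi)\psi$. If $|\Pi\psi|\ge\mu$, it has weight at least $1/2$ on the range of $\Pi$ [YLC14].

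For $N=2^n$, write $U=\sum_x\alpha_xP_x$ in the Pauli basis, and put $U|_D=\sum_{x\in D}\alpha_xP_x$. The amplitudes of the Choi state of $U$ in the Bell basis are the $\alpha_x$.

**Fact 2.2.** *If the $\xi_x$ are independent uniform signs or standard Gaussians, then $X=\sum_x\xi_xc_xP_x$ satisfies $\mathbb E\|X\|\le2\sqrt n\,|c|$.*

*Proof.* All mixed moments of the $\xi_x$ are nonnegative. Expanding the trace therefore gives
$$\mathbb E\|X\|^{2n}\le\mathbb E\operatorname{tr}(X^\dagger X)^n\le 2^n\,\mathbb E\Big(\sum_x\xi_x|c_x|\Big)^{2n}\le 2^n(2n)^n|c|^{2n}.\qquad\square$$

We need two results from convex geometry.

**Theorem 2.3** (The $MM^*$ estimate of Lewis, Figiel–Tomczak-Jaegermann, and Pisier; see [Pis89, Chapters 2–3]). *Every real normed space of dimension $d\ge2$ has a basis $e_1,\dots,e_d$, with dual basis $e_1^*,\dots,e_d^*$, such that*
$$\mathbb E\Big\|\sum_j g_je_j\Big\|\cdot\mathbb E\Big\|\sum_j g_je_j^*\Big\|_*\le Cd\log d.$$

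A convex body $K$ is *isotropic* if its uniform measure has mean zero and identity covariance. Every convex body has an isotropic affine image. Write $\|z\|_K=\inf\{t>0:z\in tK\}$ and $h_K(z)=\max_{\phi\in K}z\cdot\phi$.

**Theorem 2.4** ([BK25, Equations (10), (11) and Corollary 1.7]). *An isotropic convex body $K\subset\mathbb R^d$, $d\ge2$, contains the Euclidean unit ball and lies in the ball of radius $d+1$. Moreover,*
$$\mathbb E\|g\|_K\le C\log d,\qquad \mathbb E\,h_K(g)\le Cd\log^2d.$$

The inclusions are due to Kannan, Lovász, and Simonovits, and the last inequality to E. Milman.

**Gaussian registers.** We use a register in $L^2(\mathbb R^d)$, initialized to $\gamma^{1/2}$. A *Fourier measurement* of a state $\psi$ returns $p$ with density $|\widehat\psi(p)|^2$, where the transform has kernel $(2\pi)^{-d/2}e^{-ip\cdot g}$. For the state $e^{iz\cdot g}\gamma^{1/2}(g)$, the outcome is Gaussian with mean $z$ and covariance $I/4$.

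This register can be made finite without extra queries. Restrict $g$ to a fine grid in a large box, and identify each point with the normalized indicator of its cell. Each wavefunction we use is $\gamma^{1/2}$ times a bounded Lipschitz function on a convex set, plus a remainder whose norm we bound. The grid versions of the main terms converge in $L^2$, uniformly in the unknown operator. We take the discretization error to be negligible.

## 3 Estimating Linear Functionals via Gaussian Registers

This section gives the primitive behind both algorithms that use the inverse. It estimates a linear map with a query cost determined by a dual norm.

**Lemma 3.1.** *Let $E$ be a real linear space of complex matrices, and let $L:E\to\mathbb R^d$ be a known linear map. Put*
$$\|g\|_*=\sup\{g\cdot L(A):A\in E,\ \|A\|\le1\}.$$
*Let $w,\sigma>0$ with $w\ge\mathbb E\|g\|_*$. Suppose we have a block encoding of $A'$, where $\|A'-A\|\le10^{-9}\sigma/w$ for some $A\in E$. Then $O(1+w/\sigma)$ uses suffice to sample $L(A)+\sigma g$, up to total variation distance $0.01$.*

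*Proof.* Set $r=10^6w$. By Markov's inequality, $\|g\|_*\le r$ except with probability $10^{-6}$.

For each such $g$, the functional $M\mapsto g\cdot L(M)/r$ has norm at most one on $E$. By Hahn–Banach, it extends to a functional $M\mapsto\operatorname{Re}\operatorname{tr}(\Phi_gM)$ on all matrices, with $\|\Phi_g\|_{\rm tr}\le1$. For the remaining $g$, set $\Phi_g=0$.

Take a singular value decomposition $\Phi_g=\sum_i t_i|b_i\rangle\langle a_i|$, and put $t_0=1-\sum_it_i$. The unit vectors
$$u_g=\sum_{i=1}^N\sqrt{t_i}\,|a_i,i\rangle+\sqrt{t_0}\,|a_1,N+1\rangle,\qquad v_g=\sum_{i=1}^N\sqrt{t_i}\,|b_i,i\rangle+\sqrt{t_0}\,|b_1,N+2\rangle$$
satisfy $\langle u_g|M\otimes I|v_g\rangle=\operatorname{tr}(\Phi_gM)$ for every $M$.

Controlled on $g$, prepare $v_g$, apply the block encoding, and undo a preparation of $u_g$. Average this circuit with its inverse using one control qubit. The result is a block encoding of the operator $H$ that multiplies $|g\rangle$ by $\operatorname{Re}\operatorname{tr}(\Phi_gA')$.

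Apply $e^{itH}$ to $\gamma^{1/2}$ with $t=r/(2\sigma)$ and simulation error $10^{-3}$. Replacing $A'$ by $A$ changes the state by at most $t\|A'-A\|\le10^{-3}$. The exceptional values of $g$ contribute at most $2\cdot10^{-3}$. Hence the final state is within $0.01$ of
$$e^{ig\cdot L(A)/(2\sigma)}\gamma^{1/2}(g).$$
Make a Fourier measurement and multiply the outcome by $2\sigma$. $\square$

Uncontrolled queries provide a block encoding, up to a scalar.

**Lemma 3.2.** *Suppose we know a unit vector $v$ and an $m$-dimensional subspace on which $(U\otimes I)v$ has weight at least $1/2$. After $O(m)$ queries, with probability $0.99$, we obtain a block encoding of $\lambda U$ for some fixed $\lambda$ with $1/2\le|\lambda|\le1$. Each use costs one query to $U$ and one to $U^\dagger$.*

*Proof.* Postselect copies of $(U\otimes I)v$ on the subspace, and apply Fact 2.1(3) with error $0.1$. This gives a unit vector $u$ in the subspace for which $\lambda=\langle v|U^\dagger\otimes I|u\rangle$ has modulus at least $0.9/\sqrt2$.

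We use the identity
$$U^\dagger\otimes U=(U^\dagger\otimes I)\,\mathrm{SWAP}\,(U\otimes I)\,\mathrm{SWAP}$$
from [HLB+24, GL25]. Controlling the two swaps controls the whole operator. Prepare $u$ on the first system and its ancilla, apply this operator, and undo a preparation of $v$. The top-left block is $\lambda U$. $\square$

## 4 Learning in a Known Linear Space

We now prove Theorems 1.1 and 1.2, beginning with the case in which the inverse is available.

### 4.1 Forward and Inverse Queries

**Theorem 4.1.** *Let $E$ be a known real space of matrices of dimension $d\ge2$. Suppose we have a block encoding of a matrix within $c\varepsilon/(d\log d)$ of some $A\in E$. With $O(d\log d/\varepsilon)$ uses, one can find $\widehat A\in E$ such that $\|\widehat A-A\|\le\varepsilon$ with probability $0.9$.*

*Proof.* Apply Theorem 2.3 to $E$ with the operator norm. Let $L$ give the coordinates in the resulting basis, and put
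$$v=\mathbb E\Big\|\sum_j g_je_j\Big\|,\qquad w=\mathbb E\Big\|\sum_j g_je_j^*\Big\|_*.$$
Run Lemma 3.1 with $\sigma=\varepsilon/(20v)$. Since $w/\sigma=20vw/\varepsilon=O(d\log d/\varepsilon)$, the cost and tolerance are as claimed.

Let $\widehat A$ have the sampled coordinates. Up to total variation distance $0.01$, the error is $\sigma\sum_jg_je_j$. Its expected norm is $\varepsilon/20$, so Markov's inequality finishes the proof. $\square$

**Theorem 4.2.** *Let $E$ be a known complex space of dimension $s$. Let $U$ be a unitary within operator distance $c\varepsilon/(s\log s)$ of $E$. Then $U$ can be learned to error $\varepsilon$ with $O(s\log s/\varepsilon)$ queries to $U$ and $U^\dagger$. If $U\in E$, the output can be taken in $E$.*

*Proof.* For any unit vector $v$, the state $Uv$ has weight at least $1/2$ on $Ev$, which has dimension at most $s$. Lemma 3.2 gives a block encoding of $\lambda U$.

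View $E$ as a real space of dimension $2s$. Theorem 4.1 gives $\widehat A$ with $\|\widehat A-\lambda U\|\le\varepsilon/8$. Its polar factor $V$ satisfies $\operatorname{dist}(U,V)\le\varepsilon/2$. If $U\in E$, replacing $V$ by a closest unitary in $E$ at most doubles the error. $\square$

### 4.2 Forward Queries Only

**Theorem 4.3.** *Let $E$ be a known complex space of dimension $s$. A unitary $U\in E$ can be learned to error $\varepsilon$ with $O(s\log^3s/\varepsilon)+\widetilde O(s^2)$ queries to $U$. The second term does not depend on $\varepsilon$.*

We first obtain a coarse estimate, using the Kiefer–Wolfowitz argument from experimental design [KW60].

**Lemma 4.4.** *For any constant $\eta_0>0$, $O(s^2)$ forward queries give a unitary $V$ such that $\operatorname{dist}(U,V)\le\eta_0$ with probability $0.99$.*

*Proof.* For a basis $A_1,\dots,A_s$ of $E$, choose a density matrix $\rho$ that maximizes $\det(\operatorname{tr}\rho A_j^\dagger A_k)_{j,k}$. The maximum is positive. Change the basis so that this Gram matrix is the identity.

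Differentiating the log-determinant toward any state $\rho'$ gives $\sum_j\operatorname{tr}\rho'A_j^\dagger A_j\le s$. Let $v$ purify $\rho$. By Cauchy–Schwarz, every $A=\sum_jc_jA_j$ satisfies
$$\|A\|\le\sqrt s\,|c|=\sqrt s\,|(A\otimes I)v|.$$
Estimate $(U\otimes I)v$ within the space $(E\otimes I)v$ to error $\eta_0/(2\sqrt s)$. Output the polar factor of the corresponding element of $E$. $\square$

The main step improves an existing estimate. Set
$$\tau=\frac1{C_1\log s},\qquad \Lambda=\frac{s\log^2s}{\tau},$$
where $C_1$ is a sufficiently large constant.

**Lemma 4.5.** *There is a constant $\eta_0>0$ with the following property. Suppose we know $\eta\le\eta_0$ and a unitary $V$ with $\operatorname{dist}(U,V)\le\eta$. Then $O(\Lambda/\eta+\Lambda^2)$ forward queries suffice to learn $U$ to error $\eta/6$.*

*Proof.* The experiment below is insensitive to the global phase of $U$, so assume that $W=V^\dagger U$ satisfies $\|W-I\|\le\eta$. Write $W=X+iY$ with $X,Y$ Hermitian. Unitarity gives $(W-I)^\dagger(W-I)=2(I-X)$, and hence
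$$\|X-I\|\le\eta^2/2,\qquad\|Y\|\le\eta.\tag{1}$$

**Choosing coordinates.** Both $X$ and $Y$ lie in the known real space spanned by $I$ and $\{M+M^\dagger:M\in V^\dagger E\}$. Take a basis $I,B_1,\dots,B_d$ of this space, where $d\le2s$. Enlarge the space if necessary so that $d\ge2$.

Consider the compact convex set
$$K=\{(\operatorname{tr}\rho B_1,\dots,\operatorname{tr}\rho B_d):\rho\text{ is a density matrix}\}.$$
It has nonempty interior, because no nontrivial combination of the $B_j$ is scalar. Any invertible affine change of $K$ can be realized by changing the $B_j$, so we may assume that $K$ is isotropic.

Write $z\cdot B=\sum_jz_jB_j$. For real $z$ we have $\|z\cdot B\|=\max\{h_K(z),h_K(-z)\}$. Theorem 2.4 gives
$$\mathbb E\|g\cdot B\|=O(s\log^2s),\qquad\|z\cdot B\|\le(2s+1)|z|.\tag{2}$$
Since $K$ contains the unit ball, $\|\cdot\|_K$ is $1$-Lipschitz. Theorem 2.4 and Gaussian concentration give
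$$\beta:=\Pr[\tau g\notin K]\le e^{-1/(8\tau^2)}.\tag{3}$$

Write $X=x_0I+x\cdot B$ and $Y=y_0I+y\cdot B$. Evaluating (1) on the states that realize the unit ball yields
$$|x_0-1|+|x|\le\eta^2/2,\qquad|y_0|+|y|\le\eta.\tag{4}$$
In particular, $\|x\cdot B\|\le\eta^2$ and $\|y\cdot B\|\le2\eta$. We will estimate $y$.

**The experiment.** Let $T$ be a positive integer with $T\eta^2\le1/100$. For $\tau g\in K$, let $v_g$ purify a state whose vector of expectations is $\tau g$.

1. Prepare the Gaussian register, and test whether $\tau g\in K$.
2. Controlled on $g$, prepare $T$ copies of $v_g$.
3. Apply $W$ to each copy, undo the preparations, and test whether the workspace is zero.
4. If both tests succeed, make a Fourier measurement.

Define the affine function
$$a(g)=x_0+iy_0+\tau(x+iy)\cdot g.$$
For $\tau g\in K$, it equals $\langle v_g|W\otimes I|v_g\rangle$. The unnormalized state in step 4 is therefore the restriction to $K/\tau$ of
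$$\Psi=a^T\gamma^{1/2}.$$
On this set $\operatorname{Re}a\ge1-\eta^2/2$, so $|a|^{2T}\ge0.99$. Thus the experiment succeeds with probability at least $0.9$, and $|\Psi|^2\ge0.9$.

Fix a plane containing $x$ and $y$, and write $g=g_\parallel+g_\perp$ relative to it. Put $r=1+|g_\parallel|$. By (4),
$$|a-1|\le2\eta r,\qquad|a|^2\le1+3\eta^2r^2.$$
For $0\le k\le4T$, it follows that $|a|^k\le e^{0.06r^2}$. Since $g_\parallel$ is two-dimensional,
$$\mathbb E\big[r^2|a|^k\big]=O(1)\qquad(0\le k\le4T).\tag{5}$$
By Cauchy–Schwarz, the part of $\Psi$ outside $K/\tau$ has norm $O(\beta^{1/4})$. A successful outcome is therefore within total variation distance $O(\beta^{1/4})$ of the outcome $p$ obtained from $\Psi/|\Psi|$.

**Bias and variance.** Put $q=p-T\tau y$. The function $a$ depends only on $g_\parallel$, so $q_\perp$ is a centered Gaussian with covariance $I/4$ on the complement of the plane. Differentiation gives
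$$(-i\nabla-T\tau y)\Psi=\Big[T\tau\big((1-a)y-ix\big)a^{T-1}+\tfrac i2\,g\,a^T\Big]\gamma^{1/2}.\tag{6}$$

By Plancherel's theorem, $\mathbb E q$ is the inner product of $\Psi$ with (6), divided by $|\Psi|^2$. Take real parts. The last term contributes nothing, and (5) gives
$$\mathbb E q=T\tau(\kappa_1y+\kappa_2x),\qquad\kappa_1=O(\eta),\quad\kappa_2=O(1).$$
Consequently,
$$\|(\mathbb E q)\cdot B\|=O(T\tau\eta^2).\tag{7}$$

Similarly, $\mathbb E|q_\parallel|^2$ is the squared norm of the component of (6) in the plane, divided by $|\Psi|^2$. By (4) and (5),
$$\mathbb E|q_\parallel|^2=O(T^2\eta^4+1)=O(1).\tag{8}$$

Let $\widehat y$ be the mean of $M$ independent copies of $p/(T\tau)$. Jensen's inequality gives $\mathbb E\|g_\perp\cdot B\|\le\mathbb E\|g\cdot B\|$. Combining (2), (7), and (8),
$$\mathbb E\|(\widehat y-y)\cdot B\|\le C\Big(\eta^2+\frac{\Lambda}{T\sqrt M}\Big),\tag{9}$$
where $C$ does not depend on $C_1$.

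**Setting the parameters.** For a large constant $C_2$, take
$$T=\min\Big\{\Big\lceil\frac{C_2\Lambda}\eta\Big\rceil,\Big\lfloor\frac1{100\eta^2}\Big\rfloor\Big\},\qquad M=\Big\lceil\Big(\frac{C_2\Lambda}{\eta T}\Big)^2\Big\rceil.$$
Then $MT=O(\Lambda/\eta+\Lambda^2)$ and $M=O(\Lambda^2)$. For small $\eta_0$, the right side of (9) is at most $\eta/100$. Hence $\|(\widehat y-y)\cdot B\|\le\eta/10$ with probability $0.9$.

By Markov's inequality, $20M$ experiments give $M$ successes except with probability $0.06$. Using their outcomes in place of the ideal ones costs $O(M\beta^{1/4})$ in total variation. By (3), this is at most $0.01$ when $C_1$ is large.

Output $V'=Ve^{i\widehat y\cdot B}$. Equation (1) gives $\|W-e^{iY}\|\le\eta^2$, and $e^{iY}$ equals $e^{iy\cdot B}$ up to phase. With probability at least $2/3$,
$$\operatorname{dist}(U,V')\le\eta^2+\eta/10\le\eta/6.\qquad\square$$

*Proof of Theorem 4.3.* Begin with Lemma 4.4. Lemma 4.5 and Fact 2.1(1) allow us to halve the error bound repeatedly until it is at most $\varepsilon$.

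There are $O(\log\Lambda)$ stages with $\eta\ge1/\Lambda$. Give them a total failure probability of $0.1$. Together they cost $\widetilde O(s^2)$ queries.

For the remaining stages we use a geometric schedule, as in [HKOT23]. The $j$th stage from the end has $\eta>2^{j-1}\varepsilon$. Give it failure probability $2^{-j}/10$, so that it costs $O(j2^{-j}\Lambda/\varepsilon)$. These costs sum to $O(\Lambda/\varepsilon)$, and the total failure probability is less than $1/3$. $\square$

## 5 Learning an Unknown Pauli Support

We turn to the upper bound in Theorem 1.3. The algorithm builds a randomly reweighted approximation to $U$ and then estimates its coefficients.

**Theorem 5.1.** *An $(s,\varepsilon)$-sparse unitary on $n$ qubits can be learned to error $O(\varepsilon)$ with $O(s\sqrt n\log^2s/\varepsilon)$ queries to $U$ and $U^\dagger$.*

We may assume $\varepsilon\le1/20$. Let $\ell=\log_2(2s)$, and let $J$ be the largest integer with $2^J\le\max\{1,s/(n\ell^2)\}$. Set
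$$\mu^2=200\cdot2^J\varepsilon^2/s,\qquad k_j=200\,s\,2^{-j}.$$

**Algorithm 1.**

1. Let $R_0$ contain all Pauli labels. Obtain $R_{j+1}$ from $R_j$ by keeping each label independently with probability $1/2$.
2. For $j=0,\dots,J$, let the *pool* consist of the labels in $R_j$ not yet found. Start with $D_j=\varnothing$, and repeat the following $\lceil16k_j\rceil$ times.
   - Amplify the Choi state on the current pool, using Fact 2.1(6) with parameter $2^{-j}\mu$.
   - Measure in the Bell basis. If the outcome is in the pool, move it to $D_j$.
3. Estimate $A=\sum_j2^jU|_{D_j}$, up to a scalar, using Lemmas 3.1 and 3.2. Output the polar factor of the estimate.

*Proof of Theorem 5.1.* Start with a set witnessing sparsity, and add all labels with $|\alpha_x|>\varepsilon/s$. The resulting set $S$ satisfies
$$|S|\le2s,\qquad\sum_{x\notin S}|\alpha_x|\le\varepsilon,\qquad\sum_{x\notin S}|\alpha_x|^2\le\varepsilon^2/s.$$
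For any $f\ge0$, the sequence $2^j\sum_{x\in R_j}f(x)$ is a nonnegative martingale. By the maximal inequality, with probability $0.97$ the following hold for all $j$:
$$|S\cap R_j|\le k_j,\qquad 2^j\sum_{x\in R_j\setminus S}|\alpha_x|\le100\varepsilon,\qquad 2^j\sum_{x\in R_j\setminus S}|\alpha_x|^2\le\frac{100\varepsilon^2}s.\tag{10}$$

**Each round leaves little weight.** Let $Q_j$ be the pool after round $j$. Let $\mathcal G_j$ be the event that $\sum_{x\in Q_j}|\alpha_x|^2\le4^{-j}\mu^2$.

Fix sets $R_j$ satisfying (10). Since $j\le J$, labels outside $S$ contribute at most $4^{-j}\mu^2/2$ to the pool's weight. While that weight exceeds $4^{-j}\mu^2$, each attempt therefore finds a new element of $S$ with conditional probability at least $1/4$.

There are at most $k_j$ such elements. By a Chernoff bound, $\mathcal G_j$ fails with probability at most $e^{-k_j}$. Since $k_j\ge200\cdot2^{J-j}$, these probabilities sum to less than $0.01$.

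**The reweighted operator is close to $U$.** We now remove the conditioning on the $R_j$. Define
$$A_j=\sum_{i\le j}2^iU|_{D_i}+2^jU|_{Q_j}.$$
Then $A_0=U$, and
$$A_{j+1}-A_j=2^j\sum_{x\in Q_j}\xi_x\alpha_xP_x,$$
where $\xi_x=1$ if $x\in R_{j+1}$ and $\xi_x=-1$ otherwise. These signs are independent and uniform given the history through round $j$. Fact 2.2 gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\|A_{j+1}-A_j\|\big]\le2\sqrt n\,\mu.$$
By Markov's inequality and the previous step, with probability $0.95$ we have (10), every $\mathcal G_j$, and $\|A_J-U\|\le200J\sqrt n\,\mu$. The last bound is zero if $J=0$. Otherwise it is $O(\varepsilon)$, because $J\le\ell$ and $2^J\le s/(n\ell^2)$.

On the same event, Cauchy–Schwarz on $S$ and (10) give
$$\|A_J-A\|\le2^J\sum_{x\in Q_J}|\alpha_x|\le\sqrt{k_J}\,\mu+100\varepsilon=300\varepsilon.$$
Thus $\|A-U\|=O(\varepsilon)$.

**Estimating the coefficients.** On $\mathcal G_0$, the Choi state has weight at least $1-\mu^2\ge1/2$ on $D_0$. Lemma 3.2 gives a block encoding of $\lambda U$ after $O(s)$ queries.

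Put $M=\sum_j2^j|D_j|=O(s\ell)$. In Lemma 3.1, take $E$ to be the space of all matrices. For each $x\in D_j$, let $L$ record the real and imaginary parts of $2^{j/2}$ times the coefficient of $P_x$. The Pauli coefficients of a contraction have Euclidean norm at most one, so we may take $w=\sqrt{2M}$.

Choose $\sigma=\varepsilon/\sqrt{nM}$, and multiply the coordinates belonging to $D_j$ by another factor $2^{j/2}$. Up to total variation distance $0.01$, this yields
$$\widehat A=\lambda A+\sigma\sum_j\sum_{x\in D_j}2^{j/2}(g_x+ig_x')P_x.$$
By Fact 2.2, the noise has expected norm at most $4\varepsilon$. Hence $\|\widehat A-\lambda U\|=O(\varepsilon)$ with overall probability $0.9$. Fact 2.1(2) completes the correctness proof.

**Query count.** Step 2 costs $\sum_jO(k_j(1+2^j/\mu))=O(s+s\ell/\mu)$. We have $1/\mu=O(\ell\sqrt n/\varepsilon)$. Step 3 costs $O(s+M\sqrt n/\varepsilon)$. The total is $O(s\ell^2\sqrt n/\varepsilon)$. $\square$

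## 6 Applications

We derive the two consequences described in Section 1.2.

**Corollary 6.1.** *Let $E$ be any known real space of Hermitian matrices of dimension $d\ge7$, and let $\varepsilon\le1/32$. Consider estimating $H\in E$, with $\|H\|\le1/2$, to operator-norm error $\varepsilon$ from controlled queries to $e^{\pm iH}$. This requires $\Omega(d/\varepsilon)$ queries, and $O(d\log d\,\log(d/\varepsilon)/\varepsilon)$ suffice.*

*Proof.* Use Fact 2.1(5) to encode $H/2$ within the tolerance of Theorem 4.1. The lower bound is Theorem 7.1. $\square$

**Corollary 6.2.** *Let $G$ be a known generating set of $n$-qubit Pauli operators. Suppose that $U^\dagger PU$ is $s$-Pauli-sparse for every $P\in G$. Then $U$ can be learned to error $\varepsilon$ with $\widetilde O(n^{5/2}s/\varepsilon)$ queries to $U$ and $U^\dagger$. If instead each $U^\dagger PU$ lies in a known $s$-dimensional space, then $\widetilde O(n^2s/\varepsilon)$ queries suffice.*

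*Proof.* Pass to a generating subset of size $2n$. Controlling $P$ gives controlled access to $U^\dagger PU$. We may therefore skip Lemma 3.2 and take $\lambda=1$, which removes the phase ambiguity.

Use the proof of Theorem 5.1, or Theorem 4.1, to estimate each $U^\dagger PU$ to operator-norm error $\varepsilon/(16n)$. Amplify so that all estimates are correct with probability $2/3$. Choose any unitary $V$ consistent with them to this accuracy.

Then $\|V^\dagger PV-U^\dagger PU\|\le\varepsilon/(8n)$ for each generator. By [GL25, Theorem 8.2], generator error $\xi$ implies diamond error at most $4L\xi$ when every Pauli operator is, up to phase, a product of at most $L$ generators. Here $L\le2n$. $\square$

## 7 Lower Bounds

Both lower bounds allow inverse and controlled queries. We purify the algorithm and defer its measurements to the end.

### 7.1 A Lower Bound in Every Space

We count the dimension of the space of reachable states. This method goes back to [FGGS99] and was recently used for unitary estimation in [HLS+26].

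**Theorem 7.1.** *Let $E$ be any real $d$-dimensional space of matrices, and let $\varepsilon\le1/32$. Estimating a block-encoded $A\in E$ to operator-norm error $\varepsilon$, with probability $2/3$, requires at least $(d-6)/(48\varepsilon)$ uses. If $E$ consists of Hermitian matrices, the same bound holds for queries to $e^{iA}$ with $\|A\|\le1/2$.*

*Proof.* In the first case, use the block encoding
$$\begin{pmatrix}A&\sqrt{I-AA^\dagger}\\\sqrt{I-A^\dagger A}&-A^\dagger\end{pmatrix}.$$
In either case, the oracle is a power series in the $d$ real coordinates of $A$. Its homogeneous part of degree $k$ has norm at most $\|A\|^k$. This also holds for its inverse and controlled versions.

Let $r=8\varepsilon\le1/4$, and restrict to $\|A\|\le r$. After $T$ queries, the terms of degree greater than $q$ in the final state $\psi_A$ have total norm at most
$$\sum_{k>q}\binom{T+k-1}kr^k\le2^{-q}(1-2r)^{-T}\le2^{-q}e^{4rT}.$$
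For $q=\lceil6rT\rceil+4$, this is at most $1/16$. Let $\Pi$ project onto the span of the coefficient vectors of all monomials of degree at most $q$. Then
$$\operatorname{rank}\Pi\le\binom{d+q}q\le2^{d+q},\qquad|(I-\Pi)\psi_A|\le1/16.$$

By a volume argument, the ball of radius $r$ in $E$ contains $4^d$ points at pairwise distance greater than $2\varepsilon$. The learner distinguishes these points using a measurement $\{M_A\}$. For each point,
$$\operatorname{tr}(\Pi M_A)\ge|M_A^{1/2}\Pi\psi_A|^2\ge\big(\sqrt{2/3}-1/16\big)^2>1/2.$$
Summing gives $4^d/2\le2^{d+q}$. Therefore $d-1\le q\le48\varepsilon T+5$. $\square$

### 7.2 A Lower Bound for Unknown Supports

Write $\chi_a(z)=(-1)^{a\cdot z}$ for $a,z\in\mathbb F_2^n$. We first show that a random sum of characters is very unlikely to be uniformly close to a given one.

**Lemma 7.2.** *Let $t\ge2$ be even, with $t\le k/2$ and $(2k)^t\le2^{n/2}$. Fix $b_1,\dots,b_k\in\mathbb F_2^n$, and choose $a_1,\dots,a_k$ independently and uniformly. Except with probability $2^{k-kn/4}$, the function $f=\sum_j\chi_{a_j}-\sum_j\chi_{b_j}$ satisfies $\|f\|_\infty\ge\sqrt{kt}/5$.*

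*Proof.* Call $j$ *bad* if $a_j$ is a sum of at most $t$ vectors from $b_1,\dots,b_k,a_1,\dots,a_{j-1}$. Given the earlier choices, this has probability at most $(2k)^t2^{-n}\le2^{-n/2}$. Except with probability $2^{k-kn/4}$, the set $G$ of good indices therefore has size at least $k/2$.

Let $F=\sum_{j\in G}\chi_{a_j}$. All Fourier coefficients of $F^{t-1}$ are nonnegative. Each of its frequencies is the sum of the $a_j$ over a subset of $G$ of odd size at most $t-1$. No such sum equals a $b_i$, since the largest index in the subset would then be bad. Thus
$$\mathbb E_z[F^{t-1}f]\ge\mathbb E_zF^t.$$
Hölder's inequality gives $\|f\|_\infty\ge(\mathbb E_zF^t)^{1/t}$.

In the expansion of $F^t$, count only the terms in which $t/2$ distinct indices each occur twice. This gives
$$\mathbb E_zF^t\ge(t-1)!!\,(|G|/2)^{t/2}\ge\Big(\frac t{2e}\cdot\frac k4\Big)^{t/2}.$$
The claim follows because $8e<25$. $\square$

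**Theorem 7.3.** *Let $n$ be sufficiently large, $n\le s\le2^{n/10}$, and $2^{-n}\le\varepsilon\le1/s$. Learning $(s,1800s\varepsilon^2)$-sparse unitaries to error $\varepsilon$ requires $\Omega(s\sqrt{n/\log s}/\varepsilon)$ queries.*

*Proof.* Set $m=s-1$, and let $t$ be the largest even integer with $(2s)^t\le2^{n/2}$. Then $2\le t\le m/6$ and $t=\Theta(n/\log s)$. For independent uniform $a_1,\dots,a_m\in\mathbb F_2^n$, define
$$U_a=\exp\Big(i\alpha\sum_{j=1}^mZ^{a_j}\Big),\qquad\alpha=\frac{60\varepsilon}{\sqrt{mt}},$$
where $Z^a|z\rangle=\chi_a(z)|z\rangle$. We have $m\alpha\le1$. The Taylor terms of order at least two have Pauli $\ell_1$-norm at most $(m\alpha)^2\le1800s\varepsilon^2$, so $U_a$ satisfies the promise.

For the analysis, choose a uniform subset $J\subseteq[m]$, independently of everything else. Let $\psi_k(a)$ be the algorithm's state after $k$ queries. Define
$$\mathcal I_k=\mathbb E_{J,a_J}\,\mathsf H\Big(\mathbb E_{a_{J^c}}|\psi_k(a)\rangle\langle\psi_k(a)|\Big),$$
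where $\mathsf H$ is von Neumann entropy in bits. We have $\mathcal I_0=0$, and the fixed unitaries between queries do not change this quantity.

**One query adds little entropy.** Compare $U_a$ with
$$U'=\exp\Big(2i\alpha\sum_{j\in J}Z^{a_j}\Big).$$
Given $(J,a_J)$, this is a fixed unitary, so applying it preserves entropy. On $|z\rangle$, the phases of $U_a$ and $U'$ differ by $\alpha\sum_j\pm\chi_{a_j}(z)$. The signs are determined by $J$ and are independent of the algorithm's state. Hence
$$\mathbb E\,|(U_a-U')\psi_k(a)|^2\le\alpha^2m.$$
The same estimate holds for inverse and controlled queries.

Let $\rho,\rho'$ be the two resulting states, averaged over $a_{J^c}$, and put $\delta=\frac12\|\rho-\rho'\|_{\rm tr}$. By convexity, $\mathbb E\delta\le\alpha\sqrt m=60\varepsilon/\sqrt t$.

The two states have the same marginal outside the $n+1$ query qubits. Their entropy difference is therefore a difference of conditional entropies. The Alicki–Fannes–Winter inequality [Win16, Lemma 2] gives
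$$|\mathsf H(\rho)-\mathsf H(\rho')|\le2(n+1)\delta+(1+\delta)\log_2(1+\delta)-\delta\log_2\delta.$$
The right side is increasing and concave in $\delta$. Since $\varepsilon\ge2^{-n}$, its expectation is $O(n\varepsilon/\sqrt t)$. After $T$ queries,
$$\mathcal I_T=O(Tn\varepsilon/\sqrt t).\tag{11}$$

**Learning requires large entropy.** Let $V$ be the output, and let $\mathbb P$ be the law of $(J,a,V)$. Obtain $\mathbb Q$ by resampling $a_{J^c}$ while keeping $(J,a_J,V)$. The relative entropy $D(\mathbb P\|\mathbb Q)$ is the mutual information between $a_{J^c}$ and $V$, given $(J,a_J)$. By Holevo's bound, it is at most $\mathcal I_T$.

Let $\mathcal E$ be the event that $|J^c|\ge m/3$ and $\operatorname{dist}(U_a,V)\le\varepsilon$. For large $n$, we have $\mathbb P(\mathcal E)\ge1/2$.

To bound $\mathbb Q(\mathcal E)$, fix $(J,a_J,V)$ with $k=|J^c|\ge m/3$. If some completion of $a_J$ satisfies $\mathcal E$, fix one and call it $b$. For any completion $a$ satisfying $\mathcal E$, we have $\operatorname{dist}(U_a,U_b)\le2\varepsilon$.

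Put $f=\sum_{j\notin J}(\chi_{a_j}-\chi_{b_j})$. Since $f(0)=0$, it follows that $|e^{i\alpha f(z)}-1|\le4\varepsilon$ for all $z$. Also $|\alpha f(z)|\le2$, so
$$\|f\|_\infty\le\frac{2\pi\varepsilon}\alpha<\frac{\sqrt{mt}}9<\frac{\sqrt{kt}}5.$$
By Lemma 7.2, this has probability at most $2^{k-kn/4}\le2^{-mn/15}$. Data processing now gives
$$\mathcal I_T\ge D(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log_2\frac1{\mathbb Q(\mathcal E)}-1\ge\frac{mn}{30}-1.$$
Together with (11), this implies $T=\Omega(m\sqrt t/\varepsilon)$. $\square$

When $\varepsilon\le c/s$, the tail $1800s\varepsilon^2$ is a small constant multiple of $\varepsilon$. Rescaling $\varepsilon$ gives the lower bound in Theorem 1.3.

When $\varepsilon\le c/(s^2\log s)$, these instances also satisfy the hypothesis of Theorem 4.2 for the span of $I,Z^{a_1},\dots,Z^{a_m}$. More generally, every unitary meeting the promise of Theorem 7.3 can then be learned with $O(s\log s/\varepsilon)$ queries once its support is supplied. Up to logarithms, the factor $\sqrt n$ is therefore the cost of not knowing the support.
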